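# Loss of orthogonality and asymptotically exact kinematic error estimation for vector-wise conjugate gradient eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report constructs an estimate of the current eigenvalue error of a preconditioned conjugate gradient eigensolver from the Ritz values and preconditioned residual norms computed so far. It needs neither spectral bounds nor further iterations. We analyse it in exact arithmetic and for simple leftmost eigenvalues. The methods covered are the single-vector locally optimal and Jacobi-conjugated methods, and a block method in which each vector has its own search subspace.

We prove that: (i) if, close enough to the solution, two residuals a fixed number of steps apart miss orthogonality by a fixed margin, then the estimate is asymptotically exact, and the number of iterations at which it misses a given relative accuracy is bounded independently of the order $n$ of the matrices; (ii) on a non-terminating run that converges monotonically to the leftmost eigenvalues, it is asymptotically exact unless the convergence is $n$-step superlinear; (iii) without the loss of orthogonality, no estimate using the same data admits the bound in (i); and (iv) extrapolation with the average convergence factor can fail to be asymptotically exact even when (i) applies.

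**Keywords:** symmetric eigenvalue problems, preconditioned conjugate gradient method, a posteriori error estimation, Jacobi matrices, Schur functions.

## 1 Introduction

This report concerns the error in computed approximations to the leftmost eigenvalues of

$$Lx=\lambda Mx, \tag{1.1}$$

where $L$ and $M$ are real symmetric matrices of order $n$ and $M$ is positive definite. The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with $M$-orthonormal eigenvectors $x_1,x_2,\ldots$ The preconditioner $K$ is symmetric positive definite. At iteration $k$, an eigensolver holds Ritz pairs $\{\lambda_j^k,x_j^k\}$ with residuals $r_j^k=Lx_j^k-\lambda_j^kMx_j^k$. We fix $j$ and write

$$\epsilon_k=\lambda_j^k-\lambda_j,\qquad \delta_k=\lambda_j^k-\lambda_j^{k+1},\qquad \rho_k=(Kr_j^k,r_j^k).$$

The error $\epsilon_k$ is unknown, whereas $\delta_0,\ldots,\delta_{k-1}$ and $\rho_0,\ldots,\rho_k$ are available.

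The quadratic residual bounds for $\epsilon_k$ need a lower bound for an unwanted eigenvalue, and residual norms that involve $M^{-1}$. Ovtchinnikov & Reid (2010) found them to be typically two or three orders of magnitude too large. For their code `HSL_EA19`, they introduced the *kinematic* estimate

$$\epsilon_k\approx\frac{\tilde\chi_k}{1-\tilde\chi_k}\,\delta_{k-1},\qquad \tilde\chi_k=\left(\frac{\delta_{k-1}}{\lambda_j^{k_0}-\lambda_j^k}\right)^{1/(k-k_0-1)}, \tag{1.2}$$

with a fixed $k_0$, to which the code adds safeguards. A related criterion was used by Kalkreuter & Simma (1996). The estimate (1.2) rests on the experimental observation that $\epsilon_{k+1}/\epsilon_k$ appears to converge. It leaves open whether the past of a convergence curve determines the present error at all.

Experience with linear systems suggests that it does not. The energy errors of the conjugate gradient (CG) method can follow any finite strictly decreasing sequence (Hestenes & Stiefel 1952). Accurate estimates for CG are therefore computed with a delay, which is chosen heuristically (Meurant, Papež & Tichý 2021).

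We show that eigensolvers differ from linear CG in this respect, because their residuals need not stay mutually orthogonal. A single loss of orthogonality near the solution persists for ever, and makes the rest of the convergence curve predictable. We construct an estimate $\hat\epsilon_k$, with no parameters to be supplied, that then satisfies

$$\sum_{k\ge1}\left|\frac{\hat\epsilon_k}{\epsilon_k}-1\right|^{\gamma}\le C. \tag{1.3}$$

The constants $\gamma$ and $C$ depend on the quality of the preconditioner, on the block size, on the size and separation of the wanted eigenvalues, and on the observed loss of orthogonality. They depend neither on $n$ nor on the distribution of the remaining eigenvalues. In particular, $\lambda_j^k-\hat\epsilon_k$ approximates $\lambda_j$ with error $o(\epsilon_k)$. This holds even when $\epsilon_{k+1}/\epsilon_k$ has no limit, which we show can happen.

The proof draws on several earlier ideas. Greenbaum (1989) interpreted a perturbed CG recurrence as an exact one for another spectral measure. Crowder & Wolfe (1972) and Powell (1976) showed that a wrong initial direction has a lasting effect on CG. The discriminant in §3.2 is, for an unperturbed recurrence, the spectral invariant of a discrete Neumann system (Ragnisco 1992), and we use the underlying quadratic form in the manner of a Turán determinant.

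The closest result on prediction is the oracle theorem of Remling (2011), which builds on work of Kotani and of Breimesser and Pearson; see Carvalho & Freitas (2026) for matrix-valued coefficients. It says that the entries of a Jacobi matrix with absolutely continuous spectrum on a prescribed set can eventually be predicted approximately from the preceding ones. That oracle is obtained by compactness, depends on the set, and works from an unspecified index on. We need an explicit predictor with a uniform bound, and obtain it from the mean-square convergence of Schur functions, a tool used for other purposes by Khrushchev (2001).

Our results assume exact arithmetic and simple wanted eigenvalues. They do not cover block methods in which the vectors share their search directions, such as LOBPCG and the method of `HSL_EA19` with block size above one. The estimate is not an upper bound. The constants may be large, and we make no claim about sensitivity to rounding.

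We write $c$ and $C$ for positive constants that may change between formulae, and $u\asymp v$ when $u=\mathcal O(v)$ and $v=\mathcal O(u)$. Constants depend only on the parameters named in the statement being proved.

Section 2 defines the iterations and the estimate and states the main results, which are proved in Section 3. Section 4 contains two counterexamples. Two technical proofs are given in the appendix.

## 2 The iterations and the error estimate

### 2.1 Vector-wise PCG iterations

Let $m<n$ be the block size. We assume that, for some $\kappa\ge1$,

$$\kappa^{-1}K^{-1}\le L\le\kappa K^{-1},\qquad \kappa^{-1}\le\lambda_1,\qquad \lambda_m\le\kappa,\qquad \lambda_{l+1}-\lambda_l\ge\kappa^{-1}\quad(l\le m). \tag{2.1}$$

Adding a multiple of $M$ to $L$ affects neither the iterates nor the estimate. After such a shift, every problem whose $m$ leftmost eigenvalues are simple satisfies (2.1) with some $\kappa$. No bound on the condition number of $L$ or $M$ is involved.

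Let $\mathcal{RR}_l(\mathcal V)$ denote the $M$-normalized Ritz vectors for the $l$ leftmost Ritz values in a subspace $\mathcal V$. Given Ritz vectors $X^k=[x_1^k,\ldots,x_m^k]$, put

$$\Pi_k=I-X^k(X^k)^TM,\qquad g_l^k=\Pi_kKr_l^k,\qquad h_l^k=\Pi_kx_l^{k-1},$$

and compute

$$\tilde x_l=\mathcal{RR}_1(\operatorname{span}\{x_l^k,g_l^k,h_l^k\}),\qquad X^{k+1}=\mathcal{RR}_m(\operatorname{span}\{\tilde x_1,\ldots,\tilde x_m\}). \tag{2.2}$$

The usual start is $x_l^{-1}=0$. We allow arbitrary $x_l^{-1}$, so that any iteration may be renumbered as iteration 0.

For $m=1$, (2.2) is the locally optimal method of Knyazev (2001). For $m>1$, it is a variant of the 'core' subspace construction of Ovtchinnikov (2008b) and of the projected method of Vecharynski, Yang & Pask (2015).

When $m=1$, $h_1^k\ne0$ and $(r_1^k,h_1^k)=0$, we also allow $g=g_1^k$ and $h=h_1^k$ in (2.2) to be replaced by the single direction

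$$y=g-\frac{((L-\lambda_1^kM)g,h)}{((L-\lambda_1^kM)h,h)}\,h, \tag{2.3}$$

provided that the denominator is non-zero, as it is near the solution. The condition $(r_1^k,h_1^k)=0$ is automatic after the first iteration. This gives the single-vector Jacobi-conjugated method of Ovtchinnikov (2008a). All our results apply to both forms of the step.

We measure the distance to the solution by

$$\eta_k=\Big(\sum_{l=1}^m(\lambda_l^k-\lambda_l)\Big)^{1/2}.$$

### 2.2 The Jacobi matrix of a convergence history

We call two infinite positive sequences $\epsilon_k,\rho_k$ a *regular history* if, for some $\chi<1$ and $C_1$,

$$\epsilon_{k+1}\le\chi\epsilon_k,\qquad C_1^{-1}\le\rho_k/\epsilon_k\le C_1\qquad(k\ge0). \tag{2.4}$$

With $\delta_k=\epsilon_k-\epsilon_{k+1}$ and $1/\delta_{-1}=0$, define

$$\alpha_k=\rho_k\left(\frac1{\delta_k}+\frac1{\delta_{k-1}}\right),\qquad \beta_k=\frac{\sqrt{\rho_k\rho_{k+1}}}{\delta_k}. \tag{2.5}$$

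Then $\alpha_k\asymp1$ and $\beta_k\asymp(\epsilon_{k+1}/\epsilon_k)^{1/2}$.

Let $J$ be the infinite symmetric tridiagonal matrix with diagonal entries $\alpha_k$ and off-diagonal entries $\beta_k$. Let $\mu$ be its spectral measure for the first coordinate vector. The orthonormal polynomials of $\mu$ are given by

$$P_{-1}=0,\qquad P_0=1,\qquad \beta_kP_{k+1}(t)=(t-\alpha_k)P_k(t)-\beta_{k-1}P_{k-1}(t).$$

**Lemma 1** *For a regular history, $\mu$ is supported in an interval $[c,C]$ with $c>0$, depending only on $\chi$ and $C_1$, and*

$$\int\frac{P_k(t)^2}{t}\,d\mu(t)=\frac{\epsilon_k}{\rho_k},\qquad P_k(0)^2=\frac{\rho_0}{\rho_k}. \tag{2.6}$$

**Proof.** If $u_k=(-1)^k\phi_k/\sqrt{\rho_k}$, then

$$(Ju)_k=(-1)^k\sqrt{\rho_k}\left(\frac{\phi_k-\phi_{k+1}}{\delta_k}-\frac{\phi_{k-1}-\phi_k}{\delta_{k-1}}\right).$$

Summation by parts shows that the bounded matrix $J$ is positive semi-definite. A constant $\phi_k$ gives the value of $P_k(0)$. The choice $\phi_k=\epsilon_{\max(k,l)}$ shows that the matrix with entries $(-1)^{k+l}\epsilon_{\max(k,l)}/\sqrt{\rho_k\rho_l}$ inverts $J$. These entries are at most $C_1\chi^{|k-l|/2}$ in modulus, so the inverse is bounded. Its diagonal entries are the integrals in (2.6). **QED**

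Thus $\epsilon_0=\rho_0\int t^{-1}d\mu$. At iteration $k$ we know $\alpha_l$ and $\beta_l$ for $l<k$, and hence the moments of $\mu$ up to degree $2k$. We shall replace $\mu$ by a suitably chosen measure with the same moments.

For $0<a<b$, let $\zeta=\zeta(z)$ map the complement of $[a,b]$ into the unit disc by

$$\zeta+\zeta^{-1}=\frac{2(a+b-2z)}{b-a}.$$

With a probability measure $\mu'$ on $[a,b]$, associate the functions

$$\Phi=\sqrt{(a-z)(b-z)}\int\frac{d\mu'(t)}{t-z},\qquad \varphi=\frac{\Phi-1}{\Phi+1}=\sum_{l\ge1}c_l\zeta^l, \tag{2.7}$$

where the root is positive for $z<a$. We use the following classical facts (Schur 1917; Simon 2005).

- We have $\operatorname{Re}\Phi>0$. For $l\ge1$, the coefficient of $\zeta^l$ in $\Phi$ is twice the integral of the $l$-th Chebyshev polynomial of $(a+b-2t)/(b-a)$. Hence $c_1,\ldots,c_N$ and the moments up to degree $N$ determine each other.
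- The map $\mu'\mapsto\varphi$ is a bijection onto the class $\mathcal S$ of analytic functions in the unit disc with real coefficients, $|\varphi|<1$ and $\varphi(0)=0$. For these functions, $\sum c_l^2\le1$.
- Real numbers $c_1,\ldots,c_N$ are the first coefficients of a function in $\mathcal S$ if and only if $\|\mathcal T(c_1,\ldots,c_N)\|\le1$. Here $\mathcal T$ is the lower triangular Toeplitz matrix with the given first column. Schur's algorithm produces a rational such function.

### 2.3 Algorithm summary

- **Input:** $\delta_0,\ldots,\delta_{k-1}$ and $\rho_0,\ldots,\rho_k$, all positive, where $k\ge1$.
- **Output:** the error estimate $\hat\epsilon_k$.

1. Compute the moments of $\mu$ up to degree $2k$ from (2.5).
2. For $w=2,4,8,\ldots$, set $[a,b]=[\alpha_0/w,\alpha_0w]$ and compute $c_1,\ldots,c_{2k}$ from these moments by the formal expansion of (2.7). Stop at the first $w=w_k$ for which $\|\mathcal T(c_1,\ldots,c_{2k})\|\le1$.
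3. Set $N_k=2k\lceil\ln^2(k+1)\rceil$. Choose $c_{2k+1},\ldots,c_{N_k}$ to minimize $\sum_{l\le N_k}c_l^2$ subject to $\|\mathcal T(c_1,\ldots,c_{N_k})\|\le1$.
4. Take any $\varphi_k\in\mathcal S$ with these first $N_k$ coefficients, and set

$$\hat\epsilon_k=\delta_0\,\frac{1+\varphi_k(\zeta_*)}{1-\varphi_k(\zeta_*)}-\sum_{l<k}\delta_l,\qquad \zeta_*=\zeta(0)=\frac{w_k-1}{w_k+1}. \tag{2.8}$$

Step 3 is a convex problem with $\mathcal O(k\ln^2(k+1))$ unknowns. No step involves vectors of length $n$.

### 2.4 Main results

**Theorem 1** *For every $\kappa$, $m$, integer $d\ge1$ and $\tau>0$, there are positive $\eta_*$, $\gamma$ and $C$ with the following property. Suppose that (2.1) holds, that $\eta_0\le\eta_*$, and that the iterations of §2.1 satisfy*

$$|(Kr_j^d,r_j^0)|\ge\tau\,(Kr_j^0,r_j^0)>0. \tag{2.9}$$

*Then $\epsilon_k>0$ for all $k$ and (1.3) holds. In particular, $\hat\epsilon_k/\epsilon_k\to1$, and the relative error of $\hat\epsilon_k$ exceeds a given $\varepsilon>0$ at no more than $C\varepsilon^{-\gamma}$ iterations.*

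Condition (2.9) can be tested with one inner product. If uniform constants are not required, it can be replaced by a condition on the convergence curve, and the history need not begin near the solution.

**Corollary 1** *Let $\lambda_1<\cdots<\lambda_{m+1}$. Consider a run with $\eta_k\to0$ on which all $\delta_k$ and $\rho_k$ are positive. Then $\epsilon_{k+n}/\epsilon_k\to0$ or $\hat\epsilon_k/\epsilon_k\to1$.*

We do not prove that (2.9) typically arises from the usual start. It can, however, be enforced by changing the first step.

**Corollary 2** *For every $\kappa$, $m$ and $\theta>0$, there are positive $\eta_*$, $\gamma$ and $C$ with the following property. Suppose that (2.1) holds, that $\eta_0\le\eta_*$, and that the first step is (2.2) with $x_j^{-1}=K(L-\lambda_j^0M)g_j^0$. Then $\epsilon_1\le\theta\epsilon_0$ or (1.3) holds.*

With this start, convergence remains linear with a factor independent of $n$ (Lemma 2). We do not claim that it is as fast as with the usual start.

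## 3 The justification of the estimate

### 3.1 Histories with bounded polynomials

The first part of the argument does not depend on how the history was generated.

**Theorem 2** *Consider a regular history. Suppose that there are $R,\omega>0$ and $B\ge1$ such that, for every $k$, the set $\{t\in[-R,R]:|P_k(t)|\le B\}$ has Lebesgue measure at least $\omega$. Then (1.3) holds, with $\gamma$ and $C$ depending only on $\chi$, $C_1$, $R$, $\omega$ and $B$.*

**Proof.** Step 2 of §2.3 selects the first interval that supports a measure with the given moments. Hence $w_k$ is non-decreasing, and it is bounded by Lemma 1. So $w_k$ changes $\mathcal O(1)$ times, and $a\asymp b\asymp b-a\asymp1$.

*Reduction to consecutive estimates.* Let $\mu_k$ be the measure corresponding to $\varphi_k$. Since $\sqrt{ab}=\alpha_0=\rho_0/\delta_0$, formulae (2.6)–(2.8) give

$$\hat\epsilon_k-\epsilon_k=\rho_0\int t^{-1}\,d(\mu_k-\mu).$$

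If two measures $\mu'$ and $\mu''$ have the same moments up to degree $2k$, then

$$P_k(z)^2\int\frac{d(\mu'-\mu'')(t)}{t-z}=\int\frac{P_k(t)^2}{t-z}\,d(\mu'-\mu'')(t), \tag{3.1}$$

because the two integrands differ by a polynomial in $t$ of degree less than $2k$. This applies to any two of $\mu$, $\mu_k$ and $\mu_{k+1}$. Their products with $P_k^2$ are probability measures. Taking $z=0$, we find that $\hat\epsilon_k-\epsilon_k=\mathcal O(\epsilon_k)$ and

$$\Delta_k:=(\hat\epsilon_k-\epsilon_k)-(\hat\epsilon_{k+1}-\epsilon_{k+1})=\rho_k\int\frac{P_k(t)^2}{t}\,d(\mu_k-\mu_{k+1})=\mathcal O(\epsilon_k). \tag{3.2}$$

It follows that

$$\left|\frac{\hat\epsilon_k}{\epsilon_k}-1\right|\le\sum_{l\ge0}\chi^l\,\frac{|\Delta_{k+l}|}{\epsilon_{k+l}}.$$

By Minkowski's inequality, it suffices to bound $\sum_k|\Delta_k/\epsilon_k|^\gamma$ for some $\gamma\ge1$. By (3.2), we may omit $\mathcal O(1)$ indices from this sum. We therefore assume that $w_k=w_{k+1}$ and $k\ge8/a$.

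*Consecutive minimizers are close.* Let $V_k\le1$ be the minimum in step 3. Let $\psi_k$ be the Euclidean norm of the first $N_k$ coefficients of $\varphi_k-\varphi_{k+1}$. The minimizer in step 3 is the projection of the origin onto a convex set. That set contains the first $N_k$ coefficients of $\varphi_{k+1}$. Since $N_{k+1}\ge N_k$, the projection inequality gives $\psi_k^2\le V_{k+1}-V_k$. Summing over each range of indices on which $w_k$ is constant, we obtain

$$\sum_k\psi_k^2\le C. \tag{3.3}$$

*An auxiliary function.* Let $\Phi_1,\ldots,\Phi_4$ be the functions $\Phi$ of (2.7) for the measures $\mu_k$, $\mu_{k+1}$, $P_k^2\mu_k$ and $P_k^2\mu_{k+1}$. By (3.1), $\Phi_3-\Phi_4=P_k^2(\Phi_1-\Phi_2)$. On $\mathbb C\setminus[a,b]$, define

$$U=\frac{\Phi_3-\Phi_4}{(\Phi_1+1)(\Phi_2+1)(\Phi_3+1)(\Phi_4+1)}.$$

Each factor in the denominator has modulus at least 1. For any two measures, $\varphi'-\varphi''=2(\Phi'-\Phi'')/((\Phi'+1)(\Phi''+1))$. Hence

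$$|U|\le1,\qquad |U(z)|\le|P_k(z)|^2\,|(\varphi_k-\varphi_{k+1})(\zeta(z))|. \tag{3.4}$$

At $z=0$, the four functions are at most $w_k$, and $\Phi_3-\Phi_4=\alpha_0\Delta_k/\rho_k$. Thus

$$|\Delta_k|/\epsilon_k\le C|U(0)|. \tag{3.5}$$

*The function $U$ is small near the real axis.* Let $y=1/k$. The zeros of $P_k$ are real, and $\int_{\mathbb R}\ln(1+y^2/t^2)\,dt=2\pi y$. So the non-negative function $\ln|P_k(t+\mathrm iy)/P_k(t)|^2$ has integral $2\pi$ over $\mathbb R$. By the hypothesis and Markov's inequality, there is a set $E\subset[-R,R]$ with $|E|\ge\omega/2$ on which

$$|P_k(t+\mathrm iy)|^2\le B^2e^{4\pi/\omega}.$$

Taking imaginary parts in the definition of $\zeta$ gives $|\zeta|^{-1}-|\zeta|\ge4\operatorname{Im}z/(b-a)$. Hence $|\zeta(t+\mathrm iy)|\le1-c/k$. At these points, the terms of $\varphi_k-\varphi_{k+1}$ of degree above $N_k$ contribute at most $Ck\,e^{-cN_k/k}\le C/k$.

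Let $\phi$ be the sum of the remaining terms, and let $u$ be the harmonic function in the disc with boundary values $|\phi|^2$. Then $|\phi|^2\le u$ and $u(0)=\psi_k^2$. Poisson's formula in the half-plane $\operatorname{Im}z>y$ and Harnack's inequality in the disc give

$$\frac1\pi\int_{\mathbb R}\frac{|\phi(\zeta(t+\mathrm iy))|^2}{1+t^2}\,dt\le u(\zeta(\mathrm i+\mathrm iy))\le C\psi_k^2.$$

Combining these bounds with (3.4), we obtain

$$\frac1{|E|}\int_E|U(t+\mathrm iy)|^2\,dt\le C(\psi_k^2+k^{-2}). \tag{3.6}$$

*Continuation to the origin.* The function $\ln|U|$ is subharmonic and non-positive. Consider the arc $|z|=a/2$, $\operatorname{Im}z\ge a/4$. For $z$ on this arc, the Poisson kernel of the half-plane $\operatorname{Im}z>y$ is at least $c$ on $[-R,R]+\mathrm iy$. Therefore

$$\ln|U(z)|\le c\int_E\ln|U(t+\mathrm iy)|\,dt.$$

The mean value inequality on the circle $|z|=a/2$ gives the same bound for $\ln|U(0)|$, with $c/3$ in place of $c$. By Jensen's inequality, there is a constant $\gamma\ge1$ such that $|U(0)|^\gamma$ is at most the left-hand side of (3.6). With (3.5), this gives

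$$|\Delta_k/\epsilon_k|^\gamma\le C(\psi_k^2+k^{-2}),$$

and (3.3) completes the proof. **QED**

**Remark 1** *Theorem 2 also applies to linear CG for a bounded, boundedly invertible positive operator in Hilbert space, with $\epsilon_k$ the squared energy error and $\rho_k$ the squared residual norm. There $J$ is the Lanczos matrix, and $\mu$ is the spectral measure of the normalized initial residual. If $\mu$ has a non-zero absolutely continuous part, the hypothesis follows from $\int P_k^2\,d\mu=1$.*

For an eigensolver, $\mu$ need not be a spectral measure of the given matrices. We shall derive the hypothesis of Theorem 2 from (2.9) instead.

### 3.2 An almost conserved quadratic form

Replace $L$, $M$ and $x$ by $K^{1/2}LK^{1/2}$, $K^{1/2}MK^{1/2}$ and $K^{-1/2}x$. This leaves the history and (2.9) unchanged, so from now on $K=I$.

Let $X=[x_1,\ldots,x_m]$, and let $\mathcal H$ be the Euclidean orthogonal complement of its range. Put

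$$A=(L-\lambda_jM)(I-XX^TM).$$

The inverse and the resolvent of $A$ are taken on $\mathcal H$. The following lemma, proved in §A.1, says that the residuals obey a perturbed Lanczos recurrence in which only neighbours are known to be nearly orthogonal.

**Lemma 2** *Let (2.1) hold, and let $\eta_0$ be small enough in terms of $\kappa$ and $m$. Then $A$ is symmetric positive definite on $\mathcal H$ with $\|A\|+\|A^{-1}\|=\mathcal O(1)$, and for some $\chi<1$,*

$$\epsilon_{k+1}\le\chi\epsilon_k,\qquad \eta_{k+1}^2\le\chi\eta_k^2,\qquad \rho_k\asymp\epsilon_k. \tag{3.7}$$

*With suitable signs of the Ritz vectors, there are unit vectors $q_k\in\mathcal H$ such that, whenever $\epsilon_k>0$,*

$$r_j^k/\sqrt{\rho_k}=(-1)^kq_k+\mathcal O(\eta_k),\qquad \beta_k(q_k,q_{k+1})=\mathcal O(\eta_k), \tag{3.8}$$

$$(A^{-1}q_k,q_k)=\frac{\epsilon_k}{\rho_k}+\mathcal O(\eta_k),\qquad \beta_k(A^{-1}q_k,q_{k+1})=-\frac{\epsilon_{k+1}}{\delta_k}+\mathcal O(\eta_k). \tag{3.9}$$

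*If $k\ge1$ and $\beta_{k-1}\ge\theta>0$, then*

$$Aq_k=\beta_kq_{k+1}+\alpha_kq_k+\beta_{k-1}q_{k-1}+f_k,\qquad \|f_k\|\le C_\theta\,\eta_{k-1}. \tag{3.10}$$

*If $\epsilon_0>0$, then the usual start gives $Aq_0=\beta_0q_1+\alpha_0q_0+\mathcal O(\eta_0)$, and the start of Corollary 2 gives $\beta_0(Aq_0,q_1)=\mathcal O(\eta_0)$.*

Extend $(u,v)=u^Tv$ bilinearly to complex vectors, and let $G(u,v)=((A-z)^{-1}u,v)$. Write $G_{k,l}=G(q_k,q_l)$, and define

$$Z_k(z)=\begin{bmatrix}\beta_k^2G_{k+1,k+1}&\frac12-\beta_kG_{k,k+1}\\[2pt] \frac12-\beta_kG_{k,k+1}&G_{k,k}\end{bmatrix},\qquad S_k(z)=\begin{bmatrix}0&1/\beta_{k-1}\\ -\beta_{k-1}&(z-\alpha_k)/\beta_{k-1}\end{bmatrix}.$$

The matrix $S_k$ has determinant 1 and maps $[P_{k-1},\beta_{k-1}P_k]^T$ to $[P_k,\beta_kP_{k+1}]^T$. The discriminant of $Z_k$ is

$$F_k=-4\det Z_k=(1-2\beta_kG_{k,k+1})^2-4\beta_k^2G_{k,k}G_{k+1,k+1}. \tag{3.11}$$

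We now compute the matrix $D_k=S_k^TZ_kS_k-Z_{k-1}$. Given $\xi=[\xi_1,\xi_2]^T$, let $\xi'=S_k\xi$ and

$$v=\xi_1\beta_{k-1}q_k-\xi_2q_{k-1},\qquad v'=\xi_1'\beta_kq_{k+1}-\xi_2'q_k.$$

Then $\xi^TZ_{k-1}\xi=G(v,v)+\xi_1\xi_2$ and $\xi'^TZ_k\xi'=G(v',v')+\xi_1'\xi_2'$. By (3.10), $v'-v=\xi_1'((A-z)q_k-f_k)$. Hence

$$G(v',v')-G(v,v)=\xi_1'(q_k,v+v')-\xi_1'G(f_k,v+v').$$

Using $\|q_k\|=1$ and $\xi_2=\beta_{k-1}\xi_1'$, we arrive at

$$\xi^TD_k\xi=\xi_1'^2\big[\beta_k(q_k,q_{k+1})-\beta_{k-1}(q_{k-1},q_k)\big]-\xi_1'G(f_k,v+v'). \tag{3.12}$$

Fix a constant $R\ge\|A\|+20\sup_k\beta_k$. Then $|F_k(z)-1|\le1/2$ for $|z|\ge R$. Let

$$\nu_k=\max_{|z|=2R}|F_k(z)-1|.$$

Since $F_k=-4\det(Z_{k-1}+D_k)$, formulae (3.8) and (3.10)–(3.12) give

$$\nu_k\le C_0\beta_k,\qquad\text{and}\qquad |\nu_k-\nu_{k-1}|\le C_\theta\,\eta_{k-1}\quad\text{if }\beta_{k-1}\ge\theta. \tag{3.13}$$

Here $C_0$ depends only on $\kappa$ and $m$. The next lemma, proved in §A.2, shows that the almost conserved quantity $\nu_k$ detects the loss of orthogonality.

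**Lemma 3** *Let (2.1) and (2.9) hold, and let $\eta_0$ be small enough in terms of $\kappa$, $m$, $d$ and $\tau$. Then $\nu_k\ge c$ and $\beta_k\ge c$ for all $k\ge0$. In particular, all $\epsilon_k$ are positive.*

### 3.3 Loss of orthogonality bounds the polynomials

**Lemma 4** *Under the assumptions of Lemma 3, there are constants $B,\omega>0$ such that, for every $k\ge1$, the inequality $\|S_k(t)\cdots S_1(t)\|\le B$ holds on a subset of $[-R,R]$ of measure at least $\omega$.*

**Proof.** We first show that $Z_0(t)$ is definite on a substantial set of real $t$.

The vectors $q_0$ and $q_1$ are linearly independent, by (3.8) and Lemma 3. So $\operatorname{Im}Z_0(z)$ is positive definite for $\operatorname{Im}z>0$. A real congruence then reduces $Z_0(z)$ to $\operatorname{diag}\{t_1+\mathrm i,t_2+\mathrm i\}$ with real $t_1$ and $t_2$. Hence $\det Z_0(z)\notin[0,\infty)$, that is, $F_0(z)\notin(-\infty,0]$.

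With the principal root, the function

$$W=\frac{\sqrt{F_0}-1}{\sqrt{F_0}+1}$$

is therefore analytic in the upper half-plane. It is bounded by 1 and is $\mathcal O(1/z)$ at infinity, so

$$W(z)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}W(t+\mathrm i0)}{t-z}\,dt.$$

The rational function $F_0$ is real on the real axis. Where $F_0>0$, and in particular for $|t|\ge R$, we have $\operatorname{Im}W=0$. Where $F_0<0$, we have $|\operatorname{Im}W|\le\min\{1,2\sqrt{-F_0}\}$.

Let $E_0=\{t\in[-R,R]:F_0(t)\le-s\}$, where $s>0$. Since $|W|\ge|F_0-1|/5$ for $|z|=2R$,

$$\frac{\nu_0}5\le\frac{|E_0|+4R\sqrt s}{\pi R}.$$

By Lemma 3, we can fix a constant $s>0$ for which $|E_0|\ge c$. On $E_0$ we have $\det Z_0\ge s/4$.

Next we control the perturbations on the real axis. For real vectors $u$ and $v$, the function $G(u,v)$ is a sum of simple fractions with real poles. The moduli of its residues add up to at most $\|u\|\|v\|$. Boole's identity (Loomis 1946), applied separately to the positive and the negative residues, gives

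$$|\{t\in\mathbb R:|G(u,v)|>y\}|\le4\|u\|\|v\|/y\qquad(y>0).$$

This bound does not depend on the number of poles. By the definition of $Z_k$ and by (3.12), it follows that within $[-R,R]$

$$|\{t:\|Z_k(t)\|>y\}|\le C/y,\qquad |\{t:\|D_k(t)\|>y\}|\le C\eta_{k-1}/y. \tag{3.14}$$

Remove from $E_0$ the eigenvalues of $A$, and every $t$ at which $\|Z_{k-1}\|>\eta_{k-1}^{-1/4}$ or $\|D_k\|>\eta_{k-1}^{3/4}$ for some $k\ge1$. By (3.7) and (3.14), the removed set has measure $\mathcal O(\eta_0^{1/4})$. For small $\eta_0$, the remaining set $E_1$ has $|E_1|\ge|E_0|/2$.

On $E_1$,

$$\det Z_k=\det(Z_{k-1}+D_k)=\det Z_{k-1}+\mathcal O(\eta_{k-1}^{1/2}).$$

For small $\eta_0$, this gives $\det Z_k\ge s/8$ for all $k$. Thus every $Z_k(t)$ is definite, and

$$\|\xi\|^2\le\frac8s\,\|Z_k\|\,|\xi^TZ_k\xi|\qquad(\xi\in\mathbb R^2). \tag{3.15}$$

Take any real $\xi^0$. Let $\xi^k=S_k\xi^{k-1}$ and $b_k=|(\xi^k)^TZ_k\xi^k|$. By (3.15),

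$$b_k\le b_{k-1}+\|D_k\|\,\|\xi^{k-1}\|^2\le(1+C\eta_{k-1}^{1/2})\,b_{k-1}.$$

Hence $b_k\le Cb_0$, and another application of (3.15) gives

$$\|\xi^k\|^2\le C\,\|Z_k\|\,\|Z_0\|\,\|\xi^0\|^2\quad\text{on }E_1.$$

By (3.14), for each $k$ both $\|Z_k\|$ and $\|Z_0\|$ are bounded by a constant on at least half of $E_1$. **QED**

### 3.4 Proofs of the main results

**Proof of Theorem 1.** By Lemmas 2 and 3, the history is regular. We have

$$[P_k,\beta_kP_{k+1}]^T=S_k\cdots S_1\,[1,t-\alpha_0]^T,$$

so Lemma 4 supplies the hypothesis of Theorem 2. All constants depend only on $\kappa$, $m$, $d$ and $\tau$. **QED**

**Proof of Corollary 1.** After a shift, (2.1) holds with some $\kappa$. Lemma 2 applies from some iteration on. So the whole history is regular, with constants that depend on the run.

Suppose that $\epsilon_{k+n}\ge\theta\epsilon_k$ for some $\theta>0$ and infinitely many $k$. For these $k$, the numbers $\rho_k,\ldots,\rho_{k+n}$ are comparable. The Gram matrix of the $n+1$ normalized residuals is singular, so one of its off-diagonal entries has modulus at least $1/n$. Hence there are $\tau>0$ and $d\le n$ such that $|(r_j^{l+d},r_j^l)|\ge\tau\rho_l$ for infinitely many $l$.

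Choose such an $l$ with $\eta_l$ small enough, and apply Lemma 4 with iteration $l$ in the role of iteration 0. This bounds the products $S_k\cdots S_{l+1}$, which do not depend on where the history begins. The polynomials $P_0,\ldots,P_{l+1}$ are bounded on $[-R,R]$. So Theorem 2 applies to the whole history. **QED**

For Corollary 2, and again in §4.2, we use the quantity

$$\iota_k=\beta_k(Aq_k,q_{k+1})-\beta_k^2.$$

Suppose that $\beta_{k-1}\ge c$. Taking inner products of (3.10) with $\beta_{k-1}q_{k-1}$ and with $\beta_kq_{k+1}$ gives

$$\iota_{k-1}=\beta_{k-1}\beta_k(q_{k-1},q_{k+1})+\mathcal O(\eta_{k-1})=\iota_k+\mathcal O(\eta_{k-1}). \tag{3.16}$$

We also have $\iota_0=\mathcal O(\beta_0)$ and $\beta_0\beta_1\asymp(\rho_2/\rho_0)^{1/2}$. By (3.8) and (3.16), a lower bound $|\iota_0|\ge c$ therefore implies (2.9), with $d=2$ and a constant $\tau$, once $\eta_0$ is small enough.

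**Proof of Corollary 2.** If $\epsilon_1>\theta\epsilon_0$, then $\beta_0\ge c$. The last assertion of Lemma 2 gives $\iota_0=-\beta_0^2+\mathcal O(\eta_0)$. Hence (2.9) holds, and Theorem 1 applies. **QED**

## 4 Counterexamples

In this section $m=1$ and $K=M=I$.

### 4.1 The loss of orthogonality cannot be dispensed with

**Proposition 1** *Consider any rule that computes a number $\tilde\epsilon_k$ from $\lambda_1^0,\ldots,\lambda_1^k$ and $\rho_0,\ldots,\rho_k$. For every $N$ and $\eta>0$, there are a problem satisfying (2.1) with $\kappa=40$ and a usual start with $\eta_0\le\eta$ such that $\tilde\epsilon_k/\epsilon_k\notin[1/2,2]$ for all $k=0,\ldots,N$.*

**Proof.** Let $T$ be tridiagonal, with unit off-diagonal entries and diagonal entries $a_0,\ldots,a_N\in\{3,30\}$. Denote its coordinate vectors by $u_0,\ldots,u_N$. For small $t>0$, take

$$L=I+\begin{bmatrix}0&tu_0^T\\ tu_0&T\end{bmatrix},\qquad x_1^0=[1,0,\ldots,0]^T.$$

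Then (2.1) holds with $\kappa=40$, and $\eta_0=\mathcal O(t)$. Only the first $k+1$ components of $x_1^k$ can be non-zero. So the data available at iteration $k$ do not depend on $a_k,\ldots,a_N$.

Let $t\to0$. Then $A$ tends to $T$ bordered by zeros, and $q_0\to u_0$. By induction on $k$, the recurrence of Lemma 2 and (3.8) give $\alpha_k\to a_k$, $\beta_k\to1$ and $q_{k+1}\to u_{k+1}$ for $k<N$. By (3.9),

$$\epsilon_k/\rho_k\to(T^{-1}u_k,u_k)\qquad(k\le N).$$

This limit is at least $1/a_k$. It is at most $1/(a_k-2)$, since $T\ge\operatorname{diag}\{a_l-2\}$.

There are finitely many matrices $T$. We can therefore fix one small $t$ such that, for all of them, $\epsilon_k>\rho_k/4$ when $a_k=3$ and $\epsilon_k<\rho_k/20$ when $a_k=30$. Now choose the entries in turn, taking $a_k=3$ if $\tilde\epsilon_k\le\rho_k/8$ and $a_k=30$ otherwise. **QED**

### 4.2 The error ratios need not converge

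The next example uses a double eigenvalue, as does that of Crowder & Wolfe (1972) for a quadratic functional.

**Proposition 2** *Let $L=\operatorname{diag}\{1,2,7,7\}$. Let $x_1^0$ be proportional to $[1,6t,t,0]^T$, and let the first step be (2.2) with $x_1^{-1}=[0,0,1,1]^T$. For all small $t>0$, the estimate (2.8) is asymptotically exact. However, $\epsilon_{k+1}/\epsilon_k$ has no limit, and the estimate (1.2) is not asymptotically exact.*

**Proof.** On $\mathcal H$ we have $A=\operatorname{diag}\{1,6,6\}$, so $A=7I-6A^{-1}$. Put $u_k=\epsilon_{k+1}/\delta_k$ and $v_k=\epsilon_k/\rho_k$. By (3.8) and (3.9),

$$\iota_k=6u_k-\beta_k^2+\mathcal O(\eta_k).$$

Let $t\to0$ and divide the error vectors by $6t$. By (A.3)–(A.5), the first step becomes the minimization of $(Ae,e)$ over

$$[1,\tfrac16,0]^T+\operatorname{span}\{[1,1,0]^T,[0,1,1]^T\}.$$

The minimizer satisfies $Ae=\frac58[1,-1,1]^T$. Hence $u_0\to25/31$, $\beta_0^2\to5400/961$ and $\iota_0\to-750/961$.

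For small $t$, condition (2.9) therefore holds, and Theorem 1 and Lemma 3 apply. In particular, $u_k\asymp1$. By (3.16), we also have $\iota_k>-1$ for all $k$.

Suppose that $u_{k+1}-u_k\to0$. Choose a subsequence along which $u_k,v_k,v_{k+1},\beta_k,q_k,q_{k+1}$ tend to limits $u,v,v',\beta,q,q'$. Then $u>0$, and $q$ and $q'$ are orthonormal. From (2.5),

$$\alpha_kv_k=1+u_k+u_{k-1},\qquad \beta_k^2v_kv_{k+1}=u_k(1+u_k).$$

From (3.8)–(3.10), $\alpha_k=7-6v_k+o(1)$. So both $v$ and $v'$ solve

$$v(7-6v)=1+2u. \tag{4.1}$$

The matrix $6A^{-1}-I$ has rank one, so its compression to $\operatorname{span}\{q,q'\}$ is singular. By (3.9), this means that

$$(6v-1)(6v'-1)=\frac{36u^2}{\beta^2}=\frac{36vv'u}{1+u}. \tag{4.2}$$

If $v\ne v'$, then (4.1) gives $6(v+v')=7$ and $6vv'=1+2u$. Equation (4.2) reduces to $2(1+u)=1+2u$, which is impossible.

If $v=v'$, put $y=1-1/(6v)$. Then (4.2) says that $y^2=u/(1+u)$, and (4.1) becomes $y(2y-1)(3y-5)=0$. Since $0<y^2<1$, we get $y=1/2$, $u=v=1/3$ and $\beta^2=4$. But then $\iota_k\to-2$ along the subsequence, which contradicts $\iota_k>-1$.

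Thus $u_{k+1}-u_k\not\to0$, and $\epsilon_{k+1}/\epsilon_k=u_k/(1+u_k)$ has no limit.

Finally, $\ln\delta_k$ has bounded increments and $\delta_k=\mathcal O(\chi^k)$. Hence the factors in (1.2) satisfy $\tilde\chi_{k+1}-\tilde\chi_k\to0$ and $\limsup\tilde\chi_k<1$. Asymptotic exactness of (1.2) would mean that $\tilde\chi_k/(1-\tilde\chi_k)-u_{k-1}\to0$. This would imply $u_{k+1}-u_k\to0$. **QED**

## A Auxiliary results

### A.1 Section 3.2: proof of Lemma 2

With $K=I$, (2.1) gives $\|L\|,\|L^{-1}\|\le\kappa$, $\|M\|\le\kappa^2$, and $\|x_l\|\le\kappa$ for $l\le m$. Let $\Pi=I-XX^TM$, and let $Q$ be the orthogonal projector onto $\mathcal H$. Then $Q\Pi=Q$, $\Pi Q=\Pi$, and $\Pi^T(L-\lambda M)=(L-\lambda M)\Pi$ for every $\lambda$.

It follows that $A$ is symmetric and bounded, and that $A=QAQ$. For $v\in\mathcal H$,

$$(Av,v)\ge(1-\lambda_m/\lambda_{m+1})(L\Pi v,\Pi v)\ge c\|v\|^2.$$

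Put

$$e_k=Qx_j^k,\qquad s_k=Ae_k,\qquad \sigma_k=\|s_k\|,\qquad p_k=e_k-e_{k+1},\qquad q_k=(-1)^ks_k/\sigma_k.$$

If $\sigma_k=0$, let $q_k$ be any unit vector in $\mathcal H$. We examine one iteration with small $\eta=\eta_k$, and omit the indices $j$ and $k$ where possible.

*The current iterate.* For each $l\le m$, the squared sine of the $M$-angle between the spans of the first $l$ Ritz vectors and the first $l$ eigenvectors is at most $\eta^2/(\lambda_{l+1}-\lambda_l)$. See Ovtchinnikov & Reid (2010), estimate (3.26) with its two indices equal. With suitable signs, it follows that $\|x_l^k-x_l\|_M=\mathcal O(\eta)$. The identity

$$\|x_l^k-x_l\|_L^2=\lambda_l^k-\lambda_l+\lambda_l\|x_l^k-x_l\|_M^2$$

then gives $X^k=X+\mathcal O(\eta)$, $\Pi_k=\Pi+\mathcal O(\eta)$ and $\sigma=\mathcal O(\eta)$.

Since $(X^k)^Tr=0$, we have $r=\Pi_k^Tr=\Pi^Tr+\mathcal O(\eta\|r\|)$. Also, $\Pi^Tr=s-\epsilon M\Pi e$. This proves the first relation in

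$$r=s+\mathcal O(\eta\sigma),\qquad \epsilon=(Ae,e)+\mathcal O(\eta^2\sigma^2). \tag{A.1}$$

For the second, write $x=\Pi x+\sum_{l\le m}b_lx_l$. Then

$$(\lambda_l-\lambda_j^k)b_l=(r,x_l)=(r,x_l-x_l^k)=\mathcal O(\eta\sigma),$$

so $b_l=\mathcal O(\eta\sigma)$ for $l\ne j$. It remains to note that $\epsilon=(Ae,e)+\sum_{l\le m}(\lambda_l-\lambda_j)b_l^2$.

*The search.* For $v$ in the range of $\Pi_k$, we have $\Pi v=v+\mathcal O(\eta\|v\|)$. Hence

$$\|v\|\asymp\|Qv\|,\qquad (L-\lambda M)v=Av+\mathcal O(\eta\|v\|)\quad\text{if }\lambda=\lambda_j+\mathcal O(\eta). \tag{A.2}$$

In particular, $((L-\lambda M)v,v)\ge c\|v\|^2$ on this range for every $\lambda\le\lambda_j^k$.

Let $\tilde\lambda\le\lambda_j^k$ be the Ritz value of $\tilde x_j$. By the last inequality, $\tilde x_j$ does not lie in the span of the search directions. So it is a multiple of $x-v$ for some $v$ in that span. The Ritz equations read

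$$((L-\tilde\lambda M)v,v')=(r,v'),\qquad \lambda_j^k-\tilde\lambda=(r,v),$$

for all $v'$ in the same span. They give $v=\mathcal O(\sigma)$ and $\tilde\lambda=\lambda_j^k+\mathcal O(\sigma^2)$. For the step (2.2), we conclude that

$$(s-Av,v')=\mathcal O(\eta\sigma\|v'\|)\qquad\text{for all }v'\in\operatorname{span}\{g,h\}. \tag{A.3}$$

For the step (2.3), the same argument gives (A.3) for $v'=y$. It also holds for $v'=h$, because $(r,h)=0$ and $((L-\lambda_j^kM)y,h)=0$. The vectors $y$ and $h$ are orthogonal in an inner product that is equivalent to the Euclidean one on their span. So (A.3) holds in full for this step too.

*The Rayleigh–Ritz procedure on the block.* Let $V$ have as columns the vectors $v$ for $j=1,\ldots,m$, and let $R^k$ be the matrix of residuals. In the basis $X^k-V$, the projections of $L$ and $M$ are

$$\operatorname{diag}\{\lambda_l^k\}-(R^k)^TV-V^TR^k+V^TLV\qquad\text{and}\qquad I+V^TMV.$$

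The perturbations of the diagonal matrices have norm $\mathcal O(\eta^2)$, so $\eta_{k+1}=\mathcal O(\eta)$. Their $j$-th columns are $\mathcal O(\eta\sigma)$.

For this pencil, the $j$-th coordinate vector therefore has residual $\mathcal O(\eta\sigma)$ at $\lambda_j^k$ and squared norm $1+\mathcal O(\sigma^2)$. The other eigenvalues are at distance at least $c$. So the $j$-th normalized eigenvector differs from this coordinate vector by $\mathcal O(\eta\sigma)$, and

$$x_j^{k+1}=x-v+\mathcal O(\eta\sigma),\qquad p_k=Qv+\mathcal O(\eta\sigma),\qquad s_{k+1}=s-Av+\mathcal O(\eta\sigma). \tag{A.4}$$

*Local orthogonality and convergence.* Since $Q\Pi_k=Q+\mathcal O(\eta)$, we have

$$Qg=s+\mathcal O(\eta\sigma). \tag{A.5}$$

Taking $v'=g$ and $v'=v$ in (A.3) gives

$$(s_{k+1},s_k)=\mathcal O(\eta\sigma^2),\qquad (s_{k+1},p_k)=\mathcal O(\eta\sigma^2). \tag{A.6}$$

The first relation implies that $(Ap_k,s_k)=\sigma^2(1+\mathcal O(\eta))$, so $\|p_k\|\asymp\sigma$. The second, with (A.1) at $k$ and $k+1$, gives

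$$\delta_k=(Ap_k,p_k)+\mathcal O(\eta\sigma^2)\ge c\,\epsilon_k. \tag{A.7}$$

This holds for every $j$, which proves (3.7). In particular, $\eta_k$ stays small, and the argument applies at every iteration. Relations (3.8) and (3.9) follow from (A.1), (A.6) and (2.5).

*The recurrence.* Let $\beta_{k-1}\ge\theta$. From here on, $\eta=\eta_{k-1}$ and the constants may depend on $\theta$, so that $\sigma_{k-1}\asymp\sigma_k=\sigma$. We may assume that $\eta$ is small in terms of $\theta$, since $f_k=\mathcal O(1)$ in any case.

We have $h=\Pi_k(x_j^{k-1}-x_j^k)$, and the difference is $\mathcal O(\sigma)$ by (A.4). Hence $Qh=p_{k-1}+\mathcal O(\eta\sigma)$. Taking $v'=h$ in (A.3) gives $(s_{k+1},p_{k-1})=\mathcal O(\eta\sigma^2)$.

By (A.5), and by (A.6) at $k-1$, the vectors $Qg$ and $Qh$ are almost orthogonal. Their norms are comparable to $\sigma$. So there are $t,u=\mathcal O(1)$ with

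$$p_k=ts_k+up_{k-1}+\mathcal O(\eta\sigma).$$

Take inner products with $s_k$ and with $Ap_{k-1}=s_{k-1}-s_k$. Using (A.6), (A.7) and the bound on $(s_{k+1},p_{k-1})$, we get

$$\delta_k=t\rho_k+\mathcal O(\eta\sigma^2),\qquad 0=-t\rho_k+u\delta_{k-1}+\mathcal O(\eta\sigma^2).$$

Therefore

$$\frac{p_k}{\delta_k}-\frac{p_{k-1}}{\delta_{k-1}}=\frac{s_k}{\rho_k}+\mathcal O(\eta/\sigma).$$

Applying $(-1)^k(\rho_k/\sigma_k)A$ to both sides yields (3.10).

*The first step.* For the usual start, $h=0$, and the same calculation applies without the term $p_{k-1}$. For the start of Corollary 2, (A.2) and (A.5) give $Qh=As_0+\mathcal O(\eta_0\sigma_0)$. Then (A.3) and (A.4) give $(s_1,As_0)=\mathcal O(\eta_0\sigma_0^2)$, which is the last assertion. **QED**

### A.2 Section 3.2: proof of Lemma 3

By (2.9), $\rho_d\ge\tau^2\rho_0$. The numbers $\beta_0,\ldots,\beta_{d-1}$ are bounded above, and their product is comparable to $(\rho_d/\rho_0)^{1/2}$. So each of them is at least $c$. Since $\rho_d=\mathcal O(\rho_0)$, relations (2.9) and (3.8) also give, for small $\eta_0$,

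$$|(q_0,q_d)|\ge c. \tag{A.8}$$

Let $\nu=\nu_0+\eta_0$. By (3.13), $\nu_k=\mathcal O(\nu)$ for $k<d$. We prove by induction on $s$ that

$$(q_k,q_{k+s})=\mathcal O(\nu)\qquad(0\le k<k+s\le d). \tag{A.9}$$

For $s=1$, this follows from (3.8). For $s\ge2$, fix $k$ and put

$$Y=[q_k,q_{k+1}],\qquad \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A'=A-\beta_kY\Sigma Y^T,\qquad H=Y^T(A-z)^{-1}Y.$$

Then $\|A'\|\le R$, and $\|\beta_k\Sigma H\|\le1/10$ on the circle $|z|=2R$. The resolvent identity gives $Y^T(A'-z)^{-1}Y=H(I-\beta_k\Sigma H)^{-1}$. By (3.11), the off-diagonal entry of this matrix satisfies

$$((A'-z)^{-1}q_{k+1},q_k)=\frac{H_{12}+\beta_k\det H}{\det(I-\beta_k\Sigma H)}=\frac{1-F_k(z)}{4\beta_k\det(I-\beta_k\Sigma H)}=\mathcal O(\nu)$$

on that circle. By Cauchy's formula, $(P(A')q_{k+1},q_k)=\mathcal O(\nu)$ for every polynomial $P$ of degree at most $d$ with bounded coefficients.

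By (3.10) and the induction hypothesis,

$$A'q_{k+1}=\beta_{k+1}q_{k+2}+\alpha_{k+1}q_{k+1}+\mathcal O(\nu),$$

$$A'q_l=\beta_lq_{l+1}+\alpha_lq_l+\beta_{l-1}q_{l-1}+\mathcal O(\nu)\qquad(k+1<l<k+s).$$

Hence $q_{k+s}=P(A')q_{k+1}+\mathcal O(\nu)$ for such a polynomial $P$. This proves (A.9).

From (A.8) and (A.9), we get $\nu_0\ge c_*$ for a constant $c_*>0$, once $\eta_0$ is small. Put $\theta=c_*/(2C_0)$. Suppose that $\nu_l\ge c_*/2$ for all $l<k$. By (3.13), $\beta_l\ge\theta$ for these $l$, so $\epsilon_k>0$. By (3.13) and (3.7),

$$\nu_k\ge c_*-C_\theta\sum_{l<k}\eta_l\ge c_*-C\eta_0\ge c_*/2$$

for small $\eta_0$. By induction, $\nu_k\ge c_*/2$ and $\beta_k\ge\theta$ for all $k$. **QED**
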